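# On the Slow Convergence to Equilibrium of the Andersen Thermostat for Some Finitely Smooth Many-Particle Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one particle in one dimension, Li (J. Stat. Phys., 2007) proved that the Andersen dynamics with small collision frequency $\nu$ converges in total variation, uniformly in the starting point, with the error bound
$$\text{const}\cdot\exp(-\text{const}\cdot\nu t).$$
We show that this bound does not extend to general many-particle potentials of finite smoothness. Let $r\ge2$ be an integer and consider $N\ge1000r$ particles in any dimension $d$. For a dense set of $C^r$ potentials on the torus, the worst-case distance to equilibrium at time
$$\text{const}\cdot\nu^{-1}\log(1/\nu)$$
tends to $1$ as $\nu\to0$. For a Baire generic $C^r$ potential the same holds along a sequence of frequencies, with the constant $N/(10d)$. The cause is slow cooling from initial states of high energy. We also show that cooling takes at most $(2+o(1))N\nu^{-1}\log(1/\nu)$ for any fixed $C^2$ potential, and $o(\nu^{-1}\log(1/\nu))$ for any fixed $C^\infty$ potential.

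## 1 Introduction

The Andersen thermostat [1] samples the canonical ensemble by interrupting Hamiltonian motion with random collisions. At rate $\nu$, a randomly chosen particle receives a new Maxwellian velocity. A small $\nu$ disturbs the mechanical motion little, so one would like to know how slow the sampling becomes as $\nu\to0$.

Let $P_x^t$ be the law at time $t$ of $N$ particles on a torus started from $x$, and let $\pi$ be the Gibbs measure. E and Li [8] proved uniform ergodicity with a rate of order $\nu^{2N}$. Li [12] asked for the true dependence on $\nu$. For $d=N=1$ and small $\nu$ he obtained
$$\sup_x\|P_x^t-\pi\|_{TV}\le Ce^{-\kappa\nu t},\tag{1.1}$$
with $C$ and $\kappa$ independent of $\nu$. His proof controls these constants by the $C^2$ norm of the potential. He also proved a bound of this form for the ideal gas, where the time scale is the mean time $N/\nu$ between two collisions of a given particle. In both cases the initial energy is irrelevant, however large it is.

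Later work has mostly used other distances. Bou-Rabee and Eberle [4] proved Wasserstein contraction on the torus for weak interactions and sufficiently large $\nu$. When all velocities are resampled at once, there are decay estimates in $L^2$ [7] and in relative entropy [14] for initial laws with a density. These results do not decide whether (1.1) holds for interacting particles. We know of no earlier lower bound on the mixing time in this setting that grows faster than $1/\nu$.

We prove that (1.1) can fail. If $r\ge2$ and $N\ge1000r$, then for a dense set of $C^r$ potentials
$$\sup_x\|P_x^{t}-\pi\|_{TV}\to1\quad\text{as }\nu\to0,\qquad t=\text{const}\cdot\frac1\nu\log\frac1\nu .$$
The bound (1.1) also fails for a Baire generic $C^r$ potential. Among $C^\infty$ potentials, it cannot hold with constants that are uniform on a $C^r$ neighbourhood of the ideal gas. Our potentials are general functions of all the positions, and the slow starting points have energy growing like a power of $1/\nu$.

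We add a weak random potential which, between two collisions, shares the kinetic energy among all particles. A collision then removes only a fraction of about $1/N$ of the energy, much as in the thermostatted Kac model [3]. Diffusion of the velocity in a weak random potential goes back to Kesten and Papanicolaou [10]; see also [11]. Comparison with a Markov process up to the first recollision is an idea from the Lorentz gas [9, 13]. It is also known that small perturbations of finite smoothness can destroy invariant tori [6]. Here we need a quantitative equidistribution statement for orbits that wind many times around a compact torus and cross the resonances of a given background potential.

Section 2 contains the definitions. The main theorem is stated and proved in Sect. 3, and its discrete time version in Sect. 4. Section 5 gives upper bounds for the cooling time, and Sect. 6 describes what is left open.

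## 2 Continuous and Discrete Time Andersen Dynamics

Put $n=dN$, $\mathbb D=\mathbb R^n/\mathbb Z^n$ and $\Gamma=\mathbb D\times\mathbb R^n$. We write $x=(q,v)$ and $v=(v_1,\dots,v_N)$. For $\Phi\in C^2(\mathbb D)$, let $\mathcal H^t$ be the flow of $H=\frac12|v|^2+\Phi(q)$, and let $\pi\propto e^{-H}dx$. Let $g$ be the standard Gaussian density on $\mathbb R^d$. The point $\mathcal S(i,u)x$ is obtained from $x$ by replacing $v_i$ with $u$. A *collision* applies $\mathcal S(i,u)$, where $i$ is uniform in $\{1,\dots,N\}$ and $u$ has density $g$. All random choices are independent.

**Definition 2.1** (Andersen Dynamics) The continuous time dynamics follows $\mathcal H^t$ and undergoes a collision at each point of a Poisson process of rate $\nu$. One step of the discrete time dynamics applies $\mathcal H^{\Delta t}$ and then, with probability $\nu\Delta t$, a collision.

**Definition 2.2** (Tail of the Kinetic Energy) For $t,R>0$ set
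$$\Theta_{\Phi,\nu}(t,R):=\sup_{x\in\Gamma}P_x^t(|v|^2>R).$$

We use the norm $\|\mu\|_{TV}=\sup_A|\mu(A)|$. Since $|v|^2$ has mean $n$ under $\pi$,
$$\sup_x\|P_x^t-\pi\|_{TV}\ge\Theta_{\Phi,\nu}(t,R)-n/R.\tag{2.1}$$

## 3 Proof of the Lower Bound: Continuous Time Case

**Theorem 3.1** (Main Theorem) *Let $r\ge2$, $d\ge1$ and $N\ge1000r$ be integers, and put*
$$t_\nu=\frac{N}{10d\,\nu}\log\frac1\nu,\qquad R_\nu=\nu^{-1/(9d)}.$$
*The following statements hold as $\nu\to0$.*

*(a) There is $a=a(r,d,N)>0$ such that $\Theta_{\Phi,\nu}(at_\nu,R_\nu^a)\to1$ for all $\Phi$ in a dense subset of $C^r(\mathbb D)$.*

*(b) For every trigonometric polynomial $\Phi_*$ there are $\Phi_\nu\in C^\infty(\mathbb D)$ with $\|\Phi_\nu-\Phi_*\|_{C^r}\to0$ and $\Theta_{\Phi_\nu,\nu}(t_\nu,R_\nu)\to1$.*

*(c) For all $\Phi$ in a dense $G_\delta$ subset of $C^r(\mathbb D)$, we have $\limsup\Theta_{\Phi,\nu}(t_\nu,R_\nu)=1$.*

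*By (2.1), each statement also holds for $\sup_x\|P_x^t-\pi\|_{TV}$ at the same time $t$.*

We first describe the plan. We add to a background potential many small bumps of radius $\ell$ with independent amplitudes. If the amplitudes away from the current position are repeatedly redrawn, the motion becomes a Markov chain with a spectral gap at least $c\ell^{24r}$. The true motion agrees with this chain until it meets some bump twice. The probability of a return at a given time is at most $C\ell^{n/10-1}$.

The first exponent does not depend on $n$, while the second grows with $n$. For large $N$, the true motion therefore equidistributes on its energy surface before any return occurs. The energy then decreases only geometrically from collision to collision.

Fix a smooth radial function $\psi\ge0$ on $\mathbb R^n$, not identically zero, with compact support in the open unit ball. For a unit vector $\omega$, let $\Pi_\omega$ be the projection onto $\omega^\perp$. Write points as $z=\sigma\omega+b$ with $b\in\omega^\perp$, and put
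$$\chi(b)=\int_{\mathbb R}\psi(b+s\omega)\,ds.$$

**Lemma 3.2** (Lattice Sums) *There are $L_0\ge30$ and $\delta>0$ with $1/\delta\in\mathbb N$, depending only on $n$ and $\psi$, with the following property. Let $\omega$ be a unit vector, let $L\in[L_0,2L_0]$, and let $\Lambda$ be a translate of $\delta\mathbb Z^n$. Put*
$$\Lambda_1=\{z\in\Lambda:|b|\le2,\ 3\le\sigma\le L-3\},\qquad\Lambda_2=\{z\in\Lambda:|b|\le2,\ -3\le\sigma\le L+3\},$$
$$e_z=-\int_0^L\big(\psi,\ \Pi_\omega\nabla\psi,\ (1-s/L)\Pi_\omega\nabla\psi\big)(s\omega-z)\,ds\ \in\mathbb R\times\omega^\perp\times\omega^\perp .$$

*(1) There is $\lambda=\lambda(L)$, bounded above and below by positive constants, such that for every $\Lambda_1\subset D\subset\Lambda_2$,*
$$\lambda\Pi_\omega\le\sum_{z\in D}\nabla\chi(b)\otimes\nabla\chi(b)\le2\lambda\Pi_\omega .$$

*(2) The set $\{\sum_{z\in\Lambda_1}\xi_ze_z:|\xi_z|\le\frac12\}$ contains the ball about $0$ of radius $2+\sum_{z\in\Lambda_2\setminus\Lambda_1}|e_z|$.*

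*Proof* After multiplication by $\delta^n$, the sums below are Riemann sums. For fixed $L_0$ they converge as $\delta\to0$, uniformly in $\omega$, $L$ and the translate.

Since $\chi$ is radial and nonconstant, $\int\nabla\chi\otimes\nabla\chi\,db=\lambda_0\Pi_\omega$ with $\lambda_0>0$. The limits for $\Lambda_1$ and $\Lambda_2$ are $(L\mp6)\lambda_0\Pi_\omega$, and $(L+6)/(L-6)\le3/2$. Thus (1) holds for small $\delta$ with $\lambda=0.9\,\delta^{-n}(L-6)\lambda_0$.

For $z\in\Lambda_1$, symmetry gives $e_z=(-\chi(b),\nabla\chi(b),(1-\sigma/L)\nabla\chi(b))$. For a unit vector $w=(w_0,w_1,w_2)$,
$$\int_{1/4}^{3/4}\!\int\big|-w_0\chi(b)+(w_1+uw_2)\cdot\nabla\chi(b)\big|\,db\,du\ge c_1>0.$$
Indeed, if the integral vanishes, parity in $b$ gives $w_0=0$, and then $w_1=w_2=0$. Compactness gives $c_1$.

For small $\delta$, the convex set in (2) therefore has support function at least $\frac14c_1L\delta^{-n}$. Also $\sum_{\Lambda_2\setminus\Lambda_1}|e_z|\le C_1\delta^{-n}$, with $C_1$ independent of $L$ and $\delta\le1$. Choose first $L_0$ with $c_1L_0/4\ge C_1+2$, and then $\delta$. $\square$

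Let $\ell$ be small with $1/\ell\in\mathbb N$. The *sites* are the points of $\delta\ell\mathbb Z^n/\mathbb Z^n$, and $B_z$ is the open ball of radius $\ell$ about the site $z$. Under $\mathbb P$, let the amplitudes $\xi=(\xi_z)$ be independent and uniform on $[-1,1]$. Define
$$V_\xi(q)=\ell^{r+1}\sum_z\xi_z\,\psi\Big(\frac{q-z}{\ell}\Big),\qquad\text{so that}\quad\|V_\xi\|_{C^r}\le C\ell.\tag{3.1}$$

**Definition 3.3** (Admissible Background) Fix $B\ge1$. Let $\alpha=\alpha(n)>0$ be the small number chosen in the proof of Lemma 3.7, and put $K=\ell^{-\alpha}$. We call $\Phi_0$ *$\ell$-admissible* if $\Phi_0\ge1$, $\|\Phi_0\|_{C^2}\le B$, and
$$\|\Phi_0-\Phi_1\|_{C^1}\le\ell^{10r}$$
for some trigonometric polynomial $\Phi_1$ with frequencies $|k|\le K$.

Until the end of Lemma 3.9, $\Phi_0$ is $\ell$-admissible, $\ell$ is sufficiently small, and $\Phi_\xi=\Phi_0+V_\xi\ge0$. We write $H_\xi$ and $\mathcal H_\xi^t$ for the corresponding energy and flow. We also fix a sampling interval $h>0$; in this section one may take $h=1$. The constants $c,C$ and all smallness conditions depend only on $r,d,N,B,h$ and $\psi$.

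We work with energies
$$E\in I:=[\tfrac12\ell^{-5r},\tfrac12\ell^{-10r}],\qquad\epsilon:=\frac1{2E}\in[\ell^{10r},\ell^{5r}],\qquad\theta:=\epsilon\ell^{r+1}.$$
Identify $\{H_\xi=E\}$ with $\Sigma=\mathbb D\times S^{n-1}$ by writing $v=\sqrt{2E}\,\gamma_\xi(q)\omega$, where $\gamma_\xi=(1-2\epsilon\Phi_\xi)^{1/2}$. Let $\mu^{uni}$ be the uniform probability measure on $\Sigma$. Polar coordinates give
$$dx\,\mathbb P(d\xi)=\Omega(E)\,dE\,d\mu_E,\qquad\mu_E\propto\gamma_\xi^{\,n-2}\,\mu^{uni}\otimes\mathbb P,\tag{3.2}$$
where $\mu_E$ is a probability measure and $\Omega(E)=|S^{n-1}|(2E)^{n/2-1}(1+O(\epsilon))$. Under $\mu_E$ the direction $\omega$ is uniform.

After time is rescaled by the factor $\sqrt{2E}$, the motion satisfies
$$\dot q=\gamma_\xi(q)\omega,\qquad\ddot q=-\epsilon\nabla\Phi_\xi(q).\tag{3.3}$$
Choose $L=L(E)\in[L_0,2L_0]$ such that $h\sqrt{2E}$ is an integer multiple of $\tau:=L\ell$.

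**Definition 3.4** (Resampled Chain) To *resample* means to redraw independently all $\xi_z$ with $q\notin B_z$. One step of the chain $Z_j=(q_j,\omega_j,\xi^{(j)})$ consists of resampling, following (3.3) for time $\tau$, and resampling again. Its kernel is denoted by $Q$.

Resampling does not change $\Phi_\xi(q)$. Hence it preserves $\mu_E$, as does the flow, and $\dot q$ stays continuous.

Along a lifted path, $|q(t)-z|^2$ is strictly convex while $|q(t)-z|\le1$. So a passage through $B_z$ takes time at most $3\ell$, and different passages through $B_z$ are at least $1/2$ apart in time. The amplitude $\xi_z$ does not change during a passage.

**Lemma 3.5** (Spectral Gap) *On functions of mean zero in $L^2(\mu_E)$, the norm of $Q$ is at most $1-c\ell^{24r}$.*

*Proof* Start from $(q_0,\omega_0,\xi^{(0)})$. Let $\bar x=(\bar q,\bar\omega)$ be the point reached from $(q_0,\omega_0)$ at time $\tau$ when all amplitudes vanish. Put
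$$\mathcal B(\bar x)=\{(q,\omega):|q-\bar q|\le\theta\ell,\ \angle(\omega,\bar\omega)\le\theta\}.$$
We claim that
$$Q\big((q_0,\omega_0,\xi^{(0)}),\cdot\big)\ge c\,\mathrm{Unif}(\mathcal B(\bar x))\otimes\mathbb P.\tag{3.4}$$

Use the coordinates $y=(q-q_0)/\ell$ and $s=t/\ell$. The sites near the path form part of a translate of $\delta\mathbb Z^n$, and only those in $\Lambda_2$ affect the step. With $U(y)=\sum\xi_z\psi(y-z)$, the equations are
$$y'=\gamma\omega,\qquad\omega'=-\gamma^{-1}\Pi_\omega\big(\epsilon\ell\nabla\Phi_0+\theta\nabla U\big),\qquad\gamma=(1-2\epsilon\Phi_0-2\theta U)^{1/2}.$$
Let $\bar y$ correspond to $\bar q$, and describe the end point by
$$G(\xi)=\theta^{-1}\Big(\omega_0\cdot(y(L)-\bar y),\ \Pi_{\omega_0}(\omega(L)-\bar\omega),\ L^{-1}\Pi_{\omega_0}(y(L)-\bar y)\Big).$$
We have $y(s)=s\omega_0+O(\epsilon)$ and $\omega(s)=\omega_0+O(\epsilon)$. The derivative $(\hat y,\hat\omega)=\theta^{-1}\partial_{\xi_z}(y,\omega)$ vanishes at $s=0$, is bounded by Gronwall's inequality, and satisfies
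$$\hat y'=\hat\omega-\psi(s\omega_0-z)\omega_0+O(\epsilon),\qquad\hat\omega'=-\Pi_{\omega_0}\nabla\psi(s\omega_0-z)+O(\epsilon).$$
Since $G(0)=0$, it follows that $G(\xi)=\sum_{\Lambda_2}\xi_ze_z+O(\epsilon)$ in $C^1$.

Condition on the amplitudes outside $\Lambda_1$ after the first resampling. Those in $\Lambda_1$ are independent and uniform. By Lemma 3.2(2), the linear map $\mathcal L\xi=\sum_{\Lambda_1}\xi_ze_z$ has a bounded right inverse. Moreover, for each $|w|\le2$ there is $\xi^*\in[-\frac12,\frac12]^{\Lambda_1}$ at which $\sum_{\Lambda_2}\xi_ze_z=w$.

Fix $\xi'\in\ker\mathcal L$ with $|\xi'|\le\frac14$. On the ball of radius $\frac14$ in $(\ker\mathcal L)^\perp$, the map $\xi''\mapsto G(\xi^*+\xi'+\xi'')$ is $C^1$-close to $w+\mathcal L\xi''$. It is therefore a diffeomorphism with bounded Jacobian, and its image contains a ball of radius $c$ about $w$. Integrating over $\xi'$, we find that the law of $G$ dominates $c$ times Lebesgue measure on $\{|w|\le2\}$. Hence the conditional law of the end point dominates $c\,\mathrm{Unif}(\mathcal B(\bar x))$.

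The amplitudes that survive the second resampling lie outside $\Lambda_1$ and were drawn afresh in the first. This proves (3.4).

Now let $\mathcal Tf(\bar x)$ be the mean of $f$ under $\mathrm{Unif}(\mathcal B(\bar x))\otimes\mathbb P$. The measure $\mu_E$ is comparable to $\mu^{uni}\otimes\mathbb P$, and the map $(q_0,\omega_0)\mapsto\bar x$ preserves a measure comparable to $\mu^{uni}$. Thus (3.4) gives
$$\|f\|_{\mu_E}^2-\|Qf\|_{\mu_E}^2=\int\mathrm{Var}_{Q(Z,\cdot)}(f)\,\mu_E(dZ)\ge c\big(\|f\|^2-\|\mathcal Tf\|^2\big),\tag{3.5}$$
where the last two norms are in $L^2(\mu^{uni}\otimes\mathbb P)$.

The operator $\mathcal T$ is the tensor product of the expectation in $\xi$ and two ball averages. On the torus, the nontrivial Fourier multipliers have modulus at most $1-c(\theta\ell)^2$. On the sphere, Laplace's formula says that averaging over the points at angle $\vartheta$ multiplies harmonics of degree $k\ge1$ by $\mathbf E(\cos\vartheta+i\eta\sin\vartheta)^k$, where $\eta$ is a coordinate of a uniform point of $S^{n-2}$. This has modulus at most
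$$\mathbf E\big(1-(1-\eta^2)\sin^2\vartheta\big)^{1/2}\le1-\tfrac14\sin^2\vartheta .$$
So the right side of (3.5) is at least $c(\theta\ell)^2\mathrm{Var}_{\mu_E}f$. Finally, $\theta\ell\ge\ell^{12r}$. $\square$

The next lemma is a standard barrier argument; see [2] for related estimates on martingales.

**Lemma 3.6** (Small Ball Estimate) *Let $p>0$. Let $\eta_0,\dots,\eta_{j-1}$ be martingale differences in $\mathbb R^n$, and let $s_i>0$ be deterministic with $|\eta_i|\le C_0s_i$. Suppose that the conditional covariance of $\eta_i$ has norm at most $2s_i^2$ and trace at least $(4p+6)s_i^2$. If $\rho\ge C(p,C_0)\max s_i$, then for every $y$,*
$$\mathbf P\Big(\big|y+\sum\eta_i\big|\le\rho\Big)\le\Big(2\rho^2\Big/\sum s_i^2\Big)^p.$$

*Proof* Put
$$w_i=\rho^2+\sum_{l\ge i}s_l^2+\Big|y+\sum_{l<i}\eta_l\Big|^2.$$
Write $w_{i+1}=w_i(1+u)$ and $\kappa=s_i/\sqrt{w_i}\le s_i/\rho$. Conditionally on the past,
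$$|u|\le C\kappa,\qquad\mathbf Eu\ge(4p+5)\kappa^2,\qquad\mathbf Eu^2\le8\kappa^2+C\kappa^3.$$
Taylor's formula gives $\mathbf E(1+u)^{-p}\le1-p\kappa^2+C\kappa^3\le1$. So $w_i^{-p}$ is a supermartingale, and Markov's inequality for $w_j^{-p}$ gives the claim. $\square$

**Lemma 3.7** (Return Probability) *For the chain started from $\mu_E$ and every $j$ with $j\tau\ge1/4$,*
$$\mathbf P\big(\mathrm{dist}(q_j,q_0)\le3\tau\big)\le C\ell^{\,n/10-1}.$$

*Proof* In this proof $X\lesssim Y$ means $X\le CK^{C'}Y$, with $C'$ depending only on $n$. We choose $\alpha$ so small that each of the finitely many factors $K^{C'}$ below is at most $\ell^{-1/4}$.

Lift the path to $\mathbb R^n$. Put $j_*=\lceil(\theta^2\ell)^{-1/3}\rceil$ and $t_*=j_*\tau$. Then
$$c\ell\le\theta^2\tau^2j_*^3\le C\ell,\qquad\epsilon t_*\le C(\epsilon\ell^{-2r})^{1/3}\le C\ell^2,\qquad j_*\theta\le1.\tag{3.6}$$
Steps 1 and 2 apply to an arbitrary initial state.

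*Step 1: the force of the bumps.* Let $D_i$ be the set of sites $z$ such that $q_i\notin B_z$ and the path enters $B_z$ during the step from $Z_i$ to $Z_{i+1}$. Use the rescaled coordinates of Lemma 3.5, based at $(q_i,\omega_i)$.

For $z\in D_i$, convexity of the squared distance forces $\sigma>0$, and the passage ends before $s=2L$. On $[0,2L]$ the path is within $O(\epsilon)$ of $s\omega_i$. So this passage changes $\dot q$ by $\theta\xi_z\nabla\chi(b)+O(\theta\epsilon)$. Put
$$\zeta_i=\theta\sum_{z\in D_i}\xi_z\nabla\chi(b),\qquad|\zeta_i|\le C\theta .$$

Condition on everything drawn before this step. The amplitudes with $q_i\notin B_z$ are then independent and symmetric. Since $\psi$ vanishes near the unit sphere, changing $\xi_z$ affects neither the entrance time $T_z$ into $B_z$ nor the path until slightly after $T_z$. Hence the events $\{z\in D_i\}$ and $\{z,z'\in D_i,\ T_{z'}\le T_z\}$ do not depend on $\xi_z$. Likewise, $\{z,z'\in D_i,\ T_z<T_{z'}\}$ does not depend on $\xi_{z'}$. It follows that $\zeta_i$ has conditional mean zero and that the terms with $z\ne z'$ in its covariance vanish.

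The set $D_i$ lies in $\Lambda_2$ and contains every point of $\Lambda_1$ with $\nabla\chi(b)\neq0$. By Lemma 3.2(1), the conditional covariance satisfies
$$\varsigma^2\Pi_{\omega_i}\le\mathrm{Cov}(\zeta_i)\le2\varsigma^2\Pi_{\omega_i},\qquad\varsigma^2=\lambda\theta^2/3.\tag{3.7}$$

Only a bounded number of passages meet any given step. So for $j<j_*$ and $t\in[j\tau,(j+1)\tau]$, the bumps contribute to $\dot q(t)-\dot q(0)$ the amount
$$\sum_{i\le j}\zeta_i+O(\theta+j_*\theta\epsilon)=\sum_{i\le j}\zeta_i+O(\epsilon).$$

*Step 2: the background force.* Call $k\in\mathbb Z^n$ *resonant* if $|k|\le K$ and $|k\cdot\omega_0|\le\ell$. Let $W$ be the orthogonal complement of the resonant frequencies, and let $\mathsf P_W$ be the orthogonal projection onto $W$. It annihilates the force of every resonant mode.

By (3.6), $|\dot q-\omega_0|\le C\ell^2$ on $[0,t_*]$. So for every nonresonant $|k|\le K$ we have $|k\cdot\dot q|\ge\ell/2$. Integration by parts gives, for $t\le t_*$,
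$$\Big|\int_0^te^{2\pi ik\cdot q(s)}ds\Big|\le\frac C\ell+\frac{CK\epsilon t_*}{\ell^2}\le\frac C\ell .$$
The Fourier coefficients of $\Phi_1$ are bounded. Hence its contribution to $\mathsf P_W(\dot q(t)-\dot q(0))$ is $\lesssim\epsilon/\ell$. The remainder $\Phi_0-\Phi_1$ contributes at most $C\epsilon t_*\ell^{10r}\le C\epsilon$.

Combine this with Step 1, integrate in time, and use $\epsilon t_*/\ell\le C\ell$. For $j\le j_*$ we obtain
$$\big|\mathsf P_W(q_j-q_0-j\tau\omega_0)-Y_j\big|\lesssim\ell,\qquad Y_j=\tau\sum_{i<j}(j-i)\,\mathsf P_W\zeta_i.\tag{3.8}$$
By (3.6) and Azuma's inequality,
$$\mathbf P(|Y_j|>\ell^{1/3})\le C\exp(-c\ell^{-1/3}).\tag{3.9}$$

*Step 3: the subspace $W$.* The number of possible subspaces $W$ is $\lesssim1$. By Cramer's rule, each has a basis of integer vectors of length $\lesssim1$. A nonzero point of $\mathsf P_W\mathbb Z^n$ has a nonzero integer scalar product with one of these vectors. So distinct points of $\mathsf P_W\mathbb Z^n$ are at least $c\ell^{1/4}$ apart.

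Put $n'=\lceil n/2\rceil$. If $w_1,\dots,w_{n'}$ are independent integer vectors and $\omega$ is uniform, then $(w_i\cdot\omega)_i$ has density at most $C$. This holds because $n'\le n-2$ and the Gram determinant is at least $1$. A union bound over resonant frequencies gives
$$\mathbf P(\dim W<n/2)\lesssim\ell^{n/2}.\tag{3.10}$$

*Step 4: the case $j\le j_*$.* Fix a possible $W$ with $\dim W\ge n/2$, and take $n'$ vectors $w_i$ from the basis above. Suppose that this $W$ occurs, that $|Y_j|\le\ell^{1/3}$, and that $\mathrm{dist}(q_j,q_0)\le3\tau$. Then (3.8) gives
$$\mathrm{dist}(j\tau\,w_i\cdot\omega_0,\mathbb Z)\lesssim\ell^{1/3},\qquad i=1,\dots,n'.$$
Since $j\tau\ge1/4$, the density bound shows that this has probability $\lesssim\ell^{n/6}$. Sum over $W$ and add (3.9) and (3.10).

*Step 5: the case $j>j_*$.* Condition on the chain up to step $j-j_*$, and apply Steps 1 and 2 from that state. By stationarity and (3.10), we may assume $\dim W\ge n/2$.

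By (3.8), a return forces $Y_{j_*}$ to lie within distance $\rho$ of a known translate of $\mathsf P_W\mathbb Z^n$, where $\ell\le\rho\lesssim\ell$. On the event $|Y_{j_*}|\le\ell^{1/3}$, at most one point of this translate is relevant.

Apply Lemma 3.6 with $p=n/10$ and $s_i=\tau(j_*-i)\varsigma$. By (3.7), each conditional covariance has norm at most $2s_i^2$ and trace at least
$$(n/2-1)s_i^2\ge(4p+6)s_i^2.$$
By (3.6), $\max s_i\le C\theta t_*\le C\ell^{r+3}$ and $\sum s_i^2\ge c\ell$. The resulting probability is $\lesssim\ell^{n/10}$. Adding (3.9) and (3.10) finishes the proof. $\square$

We return to the original time variable. Call $f(x,\xi)$ *local* if it is a Borel function of $x$ and $\Phi_\xi(q)$. Write $\|\cdot\|_1$ for the norm of $L^1(\Gamma)$ at fixed $\xi$, and $\mathbb E$ for the expectation in $\xi$. For $f$ vanishing outside $\{H_\xi\in I\}$, define
$$\mathcal R_\nu f=\int_0^\infty\nu e^{-\nu t}f\circ\mathcal H_\xi^{-t}\,dt,\qquad\mathcal Pf(x,\xi)=\mu_{H_\xi(x)}(f).$$
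The operator $\mathcal R_\nu$ transports a density from one collision to the next. The operator $\mathcal P$ averages over the energy surface and the amplitudes.

**Lemma 3.8** (Equidistribution Between Collisions) *Let $f\ge0$ be local and vanish outside $\{H_\xi\in I\}$. Suppose that $\mathbb E\|f\|_1\le1$ and that $F:=\Omega(H_\xi)f\le C\ell^{-10r(d-1)}$. Then*
$$\mathbb E\sup_{0<\nu\le\ell^{40rd}}\|\mathcal R_\nu f-\mathcal Pf\|_1\le C\ell .$$

*Proof* Put $J=\ell^{-35rd}$ and $\mathcal Mf=J^{-1}\sum_{j<J}f\circ\mathcal H_\xi^{jh}$. Fix $E\in I$, and start both the true motion and the resampled chain from $\mu_E$.

In each process, reveal an amplitude only when the path is first inside its ball. In both, every first entrance after time $0$ reveals an independent uniform value. We can therefore couple the paths and the revealed values until the first time that some ball is visited again.

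The time $Jh$ corresponds to at most $CJ\ell^{-5r-1}\le C\ell^{-41rd}$ steps. A repeated visit produces indices $i<j$ with $(j-i)\tau\ge1/4$ and $\mathrm{dist}(q_i,q_j)\le3\tau$. By Lemma 3.7 and $n/10\ge100rd$, the coupling fails with probability at most
$$C\ell^{-82rd+n/10-1}\le C\ell^{17rd}.$$

If the coupling succeeds, locality shows that $\mathcal MF$ equals the average of $F$ over $J$ distinct states of the chain. By Lemma 3.5, that average has variance at most $C\mu_E(F^2)/(J\ell^{24r})$. Hence
$$\mu_E\big(|\mathcal MF-\mu_E(F)|\big)\le C\Big(\frac{\mu_E(F^2)}{J\ell^{24r}}\Big)^{1/2}+C\ell^{17rd}\sup F.$$
We have $\int_I\mu_E(F)\,dE\le1$ and $|I|\sup F\le C\ell^{-10rd}$. Integration over $E$, (3.2) and the Cauchy–Schwarz inequality give
$$\mathbb E\|\mathcal Mf-\mathcal Pf\|_1\le C\ell^{(25rd-24r)/2}+C\ell^{7rd}\le C\ell .$$

Let $T$ be the waiting time between collisions. The laws of $T$ and $T-jh$ are at $L^1$ distance at most $2\nu jh$, so
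$$\|\mathcal R_\nu f-\mathcal R_\nu\mathcal Mf\|_1\le2\nu Jh\|f\|_1.\tag{3.11}$$
Finally, $\mathcal R_\nu$ is an $L^1$ contraction that fixes $\mathcal Pf$, and $\nu J\le\ell^{5rd}$. The lemma follows. $\square$

We can now prove the main lemma.

**Lemma 3.9** (Slow Cooling) *There is a function $\eta(\ell)$, tending to $0$ with $\ell$, such that the following holds for each $\ell$-admissible $\Phi_0$. Outside a set of $\xi$ of probability at most $\ell^{1/4}$,*
$$\Theta_{\Phi_\xi,\nu}\big(t,\tfrac12\ell^{-5r}\big)\ge1-\eta(\ell)\qquad\text{whenever}\quad\nu\le\ell^{40rd},\quad\nu t\le\tfrac{17}4\,rN\log(1/\ell).$$

*Proof* Put $m=\lfloor\frac92rN\log(1/\ell)\rfloor$. With probability $1-o(1)$ there are at most $m$ collisions by time $t$. It suffices to find an initial law under which the energy stays in $I$ through $m$ collisions with probability $1-o(1)$.

Kill the process if a collision takes the energy out of $I$ or removes a velocity of length less than $1$. On densities, a collision then acts by the positive $L^1$ contraction
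$$\mathcal A'f(x,\xi)=\mathbf 1_I(H_\xi(x))\,\frac1N\sum_{i=1}^Ng(v_i)\int_{|u|\ge1}f(\mathcal S(i,u)x,\xi)\,du .$$
Let $p_0$ be the uniform probability density on $[\frac18\ell^{-10r},\frac14\ell^{-10r}]$. Set
$$f_0=(p_0/\Omega)(H_\xi),\qquad f_{k+1}=\mathcal P\mathcal A'f_k.$$
Then $f_k=(p_k/\Omega)(H_\xi)$, where $p_k$ is a nonrandom sub-probability density on $I$. In particular, $\mathcal A'f_k$ is local.

We check the bound required by Lemma 3.8. Let $E=H_\xi(x)$ and $E_u=E-\frac12|v_i|^2+\frac12|u|^2$, both in $I$. Since $E/E_u\le1+|v_i|^2$, we have $g(v_i)\Omega(E)/\Omega(E_u)\le C$. Also $|u|^2\le2E_u\le\ell^{-10r}$. Polar coordinates in $u$ give
$$\Omega(E)\,\mathcal A'f_k\le C\max_i\int_{1\le|u|\le\ell^{-5r}}p_k(E_u)\,|u|^{d-2}\,dE_u\le C\ell^{-10r(d-1)}.$$
The constant does not depend on $k$. By telescoping and Lemma 3.8,
$$\mathbb E\sup_{\nu\le\ell^{40rd}}\|(\mathcal R_\nu\mathcal A')^mf_0-f_m\|_1\le Cm\ell .$$
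So this supremum is at most $\ell^{1/2}$ outside a set of probability $\ell^{1/4}$.

Start the Andersen dynamics from the density $f_0/\|f_0\|_1$, which is invariant under the flow. It survives $m$ collisions with probability $\|(\mathcal R_\nu\mathcal A')^mf_0\|_1/\|f_0\|_1$. Since $\gamma_\xi=1+O(\epsilon)$, we have $\|f_k\|_1=(1+O(\ell))\int p_k$ for every $\xi$. It remains to show that $\int p_m\to1$.

The number $\int p_m$ is the survival probability of a Markov chain of energies. Given $E_k$, this chain samples a state from $\mu_{E_k}$ and performs a collision, with the killing above. Let $u_k$ be the new velocity. Let $\beta_k$ be the fraction of the kinetic energy carried by the chosen particle. The $\beta_k$ are independent with law $\mathrm{Beta}(\frac d2,\frac{n-d}2)$. Since $\Phi_\xi\ge0$,
$$(1-\beta_k)E_k\le E_{k+1}\le E_k+\tfrac12|u_k|^2.$$

There are three ways to be killed. Removal of a velocity shorter than $1$ requires $\beta_k\le2\ell^{5r}$ for some $k<m$, which has probability at most $Cm\ell$. An exit through the top of $I$ requires $\sum_{k<m}|u_k|^2\ge\frac12\ell^{-10r}$, which also has probability at most $Cm\ell$. An exit through the bottom requires
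$$\sum_{k<m}-\log(1-\beta_k)\ge5r\log(1/\ell)-\log4 .$$
Each summand has mean at most
$$\mathbf E\frac{\beta_k}{1-\beta_k}=\frac d{n-d-2}\le\frac1{N-3},$$
and $m/(N-3)\le4.6\,r\log(1/\ell)$. By the law of large numbers, this probability tends to $0$ as well. $\square$

*Proof of Theorem 3.1* Let $\Phi_*$ be a trigonometric polynomial. Adding a constant does not change the dynamics, so we may assume $\Phi_*\ge2$. Take $B=\|\Phi_*\|_{C^2}+1$.

(b) Put $1/\ell=\lfloor\nu^{-1/(40rd)}\rfloor$. For small $\nu$, the potential $\Phi_*$ is $\ell$-admissible, and
$$\nu\le\ell^{40rd},\qquad\nu t_\nu=(4+o(1))\,rN\log(1/\ell),\qquad R_\nu\le\tfrac12\ell^{-5r}.$$
Take $\Phi_\nu=\Phi_*+V_\xi$ with $\xi$ outside the exceptional set of Lemma 3.9, and use (3.1).

(c) For fixed $x$ and fixed collision data, the state at time $t$ depends continuously on $\Phi\in C^r$. By Fatou's lemma, $\Theta_{\Phi,\nu}(t,R)$ is lower semicontinuous in $\Phi$. Hence the sets
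$$\{\Phi:\Theta_{\Phi,\nu}(t_\nu,R_\nu)>1-1/j\ \text{ for some }\nu<1/j\},\qquad j\ge1,$$
are open. They are dense by (b), because trigonometric polynomials are dense in $C^r(\mathbb D)$. Baire's theorem gives (c).

(a) Fix an integer $M\ge\max(11r,2/\alpha)$ and put $\ell_k=2^{-M^k}$. Let $V_k$ be independent potentials of the form (3.1) at the scales $\ell_k$, and set
$$\Phi=\Phi_*+\sum_{k\ge k_0}V_k .$$
The series converges in $C^r$. Its norm is at most $C\ell_{k_0}$, which is as small as we wish.

We claim that $\Phi-V_k$ is $\ell_k$-admissible for all large $k$, whatever the amplitudes. The terms with index greater than $k$ have total $C^1$ norm at most $C\ell_{k+1}\le C\ell_k^{11r}$. The sum of $\Phi_*$ and the terms with index less than $k$ has $C^s$ norm at most $C_s\ell_{k-1}^{-s}$. Truncate its Fourier series at $K=\ell_k^{-\alpha}\ge\ell_{k-1}^{-2}$. With $s=2n+2+11rM$, the error in $C^1$ is at most
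$$C_s\ell_{k-1}^{-s}K^{n+1-s}\le C_s\ell_{k-1}^{\,s-2n-2}=C_s\ell_k^{11r}.$$
This proves the claim.

Apply Lemma 3.9 to $V_k$, conditionally on the other scales. Since $\sum\ell_k^{1/4}<\infty$, almost surely its conclusion holds for $\Phi$ at every sufficiently small scale $\ell_k$.

Given a small $\nu$, choose $k$ with $\ell_{k+1}^{40rd}<\nu\le\ell_k^{40rd}$. With $a=1/M$,
$$\nu\,at_\nu\le4rN\log(1/\ell_k),\qquad R_\nu^a\le\ell_k^{-40r/9}\le\tfrac12\ell_k^{-5r}.$$
Therefore $\Theta_{\Phi,\nu}(at_\nu,R_\nu^a)\ge1-\eta(\ell_k)\to1$. $\square$

**Corollary 3.10** (Growth of the Prefactor) *Let $\Phi$ be as in Theorem 3.1(a) and let $\kappa>0$. If $\sup_x\|P_x^t-\pi\|_{TV}\le C(\nu)e^{-\kappa\nu t}$ for all $t$, then for small $\nu$,*
$$C(\nu)\ge\tfrac12\,\nu^{-a\kappa N/(10d)}.$$

*Proof* Take $t=at_\nu$. $\square$

## 4 The Lower Bound: Discrete Time Case

Theorem 5.1 of [12] is the discrete time analogue of (1.1). It meets the same obstruction.

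**Theorem 4.1** *Fix $\Delta t>0$. Theorem 3.1 remains true if $P_x^t$ denotes the law of the discrete time dynamics after $\lfloor t/\Delta t\rfloor$ steps. The potentials may depend on $\Delta t$.*

*Proof* Take $h=\Delta t$ in Sect. 3. The waiting time $T$ is now $h$ times a geometric variable with parameter $\nu h$. Define $\mathcal R_\nu f=\mathbf E\,f\circ\mathcal H_\xi^{-T}$.

The law of $T$ was used in two places. First, the laws of $T$ and $T-jh$ are at $L^1$ distance $2(1-(1-\nu h)^j)\le2\nu jh$, so (3.11) holds. Second, the number of collisions by time $t$ is binomial with mean at most $\nu t$. In Lemma 3.9 it is therefore still at most $m$ with probability $1-o(1)$. The rest of the proof is unchanged. $\square$

## 5 Relaxation of the Kinetic Energy: Upper Bounds

As a statement about kinetic energy, Theorem 3.1 has the best possible order in $\nu$. For fixed $d$, part (c) also has the best possible order in $N$. Moreover, no $C^\infty$ potential satisfies the statements about $\Theta$ in (a) or (c). These facts follow from the next theorem, which concerns the continuous time dynamics with arbitrary $d$ and $N$.

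**Theorem 5.1** (Cooling Time) *Suppose that either $\Phi\in C^2(\mathbb D)$ and $A>2$, or $\Phi\in C^\infty(\mathbb D)$ and $A>0$. Then for every $R>0$,*
$$\limsup_{\nu\to0}\ \Theta_{\Phi,\nu}\Big(\frac{AN}\nu\log\frac1\nu,\ R\Big)\le\frac{n+2(\max\Phi-\min\Phi)}{R}.$$

*Proof* Assume $\min\Phi=0$. The generator applied to $H$ equals $\frac\nu{2N}(n-|v|^2)$. Hence the process $X_s$ satisfies
$$\mathbf E_xH(X_s)\le\tfrac n2+\max\Phi+e^{-\nu s/N}H(x).\tag{5.1}$$

Divide time into rounds of length $\nu^{-1}|\log\nu|^{1/2}$. Call a round *good* if every particle is hit, there are at most $|\log\nu|$ collisions, and all new velocities have length at most $|\log\nu|$. Any fixed number of rounds are all good with probability $1-o(1)$, independently of the starting point. Over the time that remains after them, the exponential factor in (5.1) equals $\nu^{A-o(1)}$.

The force is bounded, so after one good round $|v|\le C\nu^{-1}|\log\nu|$. For $A>2$, the claim now follows from (5.1) and Markov's inequality.

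For smooth $\Phi$ we use the following case of Bounemoura's Nekhoroshev estimate [5, Theorem 2.1]. Let $k\ge3$ and $\Phi\in C^k$. For small $\epsilon$, every orbit of $\frac12|p|^2+\epsilon\Phi(q)$ with $|p(0)|=1$ satisfies
$$|p(t)-p(0)|\le C\epsilon^{1/(2n)}\qquad\text{for }|t|\le c\,\epsilon^{-(k-2)/(2n)},$$
with constants depending on $k$, $n$ and $\Phi$.

Put $\beta=A/8$. When $|v(0)|\ge\nu^{-\beta}$, apply this estimate with $\epsilon=|v(0)|^{-2}$ and a sufficiently large fixed $k$. Otherwise use conservation of energy. For small $\nu$, every Hamiltonian orbit then satisfies
$$|v(t)-v(0)|\le C|v(0)|^{1-1/n}+3\nu^{-\beta},\qquad0\le t\le\nu^{-2}.$$

Suppose that a good round starts with $|v|\le\nu^{-s}$, where $s\ge2\beta$. Conservation of energy between collisions gives $|v|\le2\nu^{-s}$ throughout the round. Every particle is hit, so the round ends with
$$|v|\le C|\log\nu|\big(\nu^{-s(1-1/n)}+\nu^{-\beta}\big)\le\nu^{-s'},\qquad s'=\max\Big\{2\beta,\ s\Big(1-\frac1{2n}\Big)\Big\}.$$
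After the first good round we may take $s=\max\{2,2\beta\}$. A fixed number of further good rounds brings $s$ down to $2\beta$. At that point $H\le C\nu^{-A/2}$, and (5.1) with Markov's inequality finishes the proof. $\square$

## 6 Concluding Remarks

In the ideal gas, the initial energy is forgotten once every particle has met the heat bath. An interaction can return energy to a particle that has just been cooled. For $N\ge1000r$, we have shown that arbitrarily $C^r$-small interactions can do this well enough to lengthen the time scale $1/\nu$ of [12] by a factor of order $\log(1/\nu)$. This is compatible with an asymptotic rate proportional to $\nu$, but Corollary 3.10 shows that the prefactor must then grow like a power of $1/\nu$.

We have not tried to optimize the number $1000$, and we do not treat pair potentials or starting points of bounded energy. We also do not decide whether (1.1) can fail for a single $C^\infty$ potential. Theorem 3.1(b) rules out constants that depend only on a bound for $\|\Phi\|_{C^r}$ when $2\le r\le N/1000$. By Theorem 5.1, a logarithmic delay for a fixed smooth potential would need a cause other than slow cooling.
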